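# CONVERGENCE RATE OF A PROJECTION ALGORITHM FOR LIPSCHITZ-TYPE STRONGLY PSEUDOMONOTONE EQUILIBRIUM PROBLEMS IN FINITE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Duc, Muu and Quy gave a projection algorithm for strongly pseudomonotone equilibrium problems that needs no Lipschitz-type condition. We ask whether it runs faster when that condition does hold. We work in $\mathbb R^n$ with slowly decreasing stepsizes $\rho_k$, bounded directions of accuracy $\rho_k^2$, and a bifunction whose section at the solution is Lipschitz near that point. The usual error bound $O(\sqrt{\rho_k})$ then improves to $o(\sqrt{\rho_k})$. For power stepsizes and every $\gamma<2/(n(n+5))$, it improves to $\sqrt{\rho_k}(\log k)^{-\gamma}$ outside a set of indices of logarithmic density zero. The order $n^{-2}$ of this exponent is optimal: for $n\ge4$ and $\rho_k=1/k$, a strongly convex minimization problem shows that $\gamma$ cannot exceed $1/\lfloor (n-2)^2/4\rfloor$. Without the Lipschitz-type condition there may be no gain, even in the plane.

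**Key words:** *strong pseudomonotonicity, Lipschitz-type condition, subgradient method, convergence rate, convex bodies.*

**Mathematics Subject Classification:** *65K10, 90C25, 90C33, 52A20.*

## 1 Introduction

Let $C$ be a nonempty closed convex subset of the Euclidean space $\mathbb R^n$, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The associated equilibrium problem is

$$\text{Find }x^*\in C:\quad f(x^*,y)\ge0\quad\forall y\in C.\tag{EP}$$

Convex minimization, variational inequalities and Nash games all take this form [4].

Duc, Muu and Quy [7] proved an existence and uniqueness theorem for strongly pseudomonotone problems and gave three algorithms. Two of them rest on Mastroeni's Lipschitz-type condition [13]. The third, which extends a method of Santos and Scheimberg [16], was designed to avoid that condition. It sets $x^{k+1}=P_C(x^k-\rho_kg^k)$, where $g^k$ is an approximate subgradient of $f(x^k,\cdot)$ relative to $C$. For bounded directions and slowly decreasing stepsizes, the recursion in [7, Theorem 4.9] yields

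$$\|x^k-x^*\|=O(\sqrt{\rho_k}).\tag{1.1}$$

The Lipschitz-type condition does not make $f(x,\cdot)$ smooth, so the directions may still jump when it holds. Can the third algorithm profit from it, and by how much?

Estimate (1.1) is the standard one for nonsmooth strongly convex minimization; see [10], and [11] for strongly pseudomonotone variational inequalities. The order $k^{-1/2}$ cannot be improved uniformly in the dimension [14]. Finer results in finite dimension use additional structure. For a support function plus a quadratic, the method becomes herding, which is a Frank–Wolfe method. Its error is $O(1/k)$ under an interiority condition [1] or for finitely many slopes [3]. A little-o bound for Frank–Wolfe methods is known when the solution is the only minimizer of the linearized objective [15], and the asymptotic theory of [6] assumes an active manifold. For general Lipschitz convex functions, Beretta, Cesari, Colomboni and Paudice [2] showed that in fixed dimension the value at the last iterate attains the classical rate without an extra logarithm.

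Our aim is to go below (1.1) without such structure. Suppose that the Lipschitz-type condition holds, that $f(x^*,\cdot)$ is Lipschitz near $x^*$, and that the directions have accuracy $\rho_k^2$. We prove that the ratios $\|x^k-x^*\|^2/\rho_k$, maximized over dyadic ranges of $\rho_k$, are $p$-summable for every $p>n(n+5)/4$. We then construct, for $n\ge4$, a problem for which they are not $p$-summable when $p=\frac12\lfloor(n-2)^2/4\rfloor$. So the critical exponent grows quadratically with the dimension. To our knowledge, both results are new even for the ordinary subgradient method on strongly convex functions.

Section 2 contains the assumptions and two inequalities for directions. Section 3 proves the geometric result behind the upper bound. Section 4 establishes the rate, the lower bound, and three examples in which the gain disappears.

## 2 Preliminaries

**Definition 2.1.** The bifunction $f$ is

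- (i) *$\beta$-strongly pseudomonotone*, where $\beta>0$, if $f(x,y)\ge0$ implies $f(y,x)\le-\beta\|x-y\|^2$;
- (ii) *of Lipschitz type* if there are $L_1,L_2>0$ such that

$$f(x,y)+f(y,z)\ge f(x,z)-L_1\|x-y\|^2-L_2\|y-z\|^2\quad\forall x,y,z\in C.\tag{2.1}$$

Until the end of Subsection 4.1, $f$ has both properties. No relation between $\beta,L_1,L_2$ is required. We also assume:

(A1) $f(\cdot,y)$ is upper semicontinuous for every $y\in C$;

(A2) $f(x,\cdot)$ is convex and lower semicontinuous for every $x\in C$.

Strong pseudomonotonicity, (A1) and (A2) imply that (EP) has exactly one solution $x^*$ [7, Proposition 3.2]. Our last assumption is:

(A3) $f(x^*,\cdot)$ is $L_0$-Lipschitz on $C\cap U$ for some ball $U$ centered at $x^*$.

It holds whenever $f(x^*,\cdot)$ extends to a finite convex function near $x^*$.

For $x\in C$ and $\epsilon\ge0$, the set of directions used in [7] is

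$$T_\epsilon(x):=\{g:\ f(x,y)\ge\langle g,y-x\rangle-\epsilon\ \ \forall y\in C\}.$$

It is stable under addition of vectors of the normal cone $N_C(x)$.

In the proofs we take $x^*=0$ and $\operatorname{int}C\ne\emptyset$. This loses nothing: projection onto the span of $C$ maps $T_\epsilon(x)$ into itself, does not change $P_C(x-\rho g)$, and can only lower $n$. Put

$$\varphi:=f(0,\cdot),\qquad\psi:=\varphi+\|\cdot\|^2,$$

both equal to $+\infty$ outside $C$. Since $\varphi\ge0$,

$$f(x,0)\le-\beta\|x\|^2,\qquad\langle g,x\rangle\ge\beta\|x\|^2-\epsilon\quad\forall g\in T_\epsilon(x).\tag{2.2}$$

**Lemma 2.2.** *Let $x,u\in C$, $g\in T_\epsilon(x)$ and $0<t\le1$. If*

$$\varphi((1-t)u+tx)-\varphi(u)\ge L_1\|u\|^2+L_2t^2\|x-u\|^2,$$

*then $\langle g,x-u\rangle\ge\beta\|x-u\|^2-\epsilon$.*

*Proof.* Let $w=(1-t)u+tx$. Condition (2.1) at $(0,u,w)$ gives $f(u,w)\ge0$. By convexity $f(u,w)\le tf(u,x)$, so $f(u,x)\ge0$. Hence $\langle g,u-x\rangle-\epsilon\le f(x,u)\le-\beta\|x-u\|^2$. $\square$

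**Lemma 2.3.** *Let $x\in C$, $0<t\le\frac12$ and $\omega>0$. Suppose that $u$ satisfies*

$$\|u\|^2\le\omega,\qquad h:=t\psi(u/t)<\infty,\qquad\psi(\alpha u+tx)\ge(\alpha+t)h-\omega\quad(0\le\alpha\le1-t).\tag{2.3}$$

*Then every $g\in T_\omega(x)$ satisfies*

$$\langle g,x-u\rangle\ge(\beta-c_0t)\|x\|^2-c_0\omega/t,$$

*where $c_0$ depends only on $\beta,L_1,L_2$.*

*Proof.* Let $D:=(3+L_1+2L_2)(t\|x\|^2+\omega/t)$. Apply the definition of $T_\omega(x)$ at $u/t$, then (2.1) at $(x,0,u/t)$, and use $f(x,0)\le0$. After multiplication by $t$ this gives

$$\langle g,u\rangle\le t\langle g,x\rangle+h+D.\tag{2.4}$$

If $h\le2D$, then $\langle g,x-u\rangle\ge(1-t)\langle g,x\rangle-3D$, and (2.2) finishes the proof.

Otherwise put $s=D/h<\frac12$, $u'=(1-s)u$ and $w=(1-t)u'+tx$. Convexity gives $\varphi(u')\le(1-s)h$, while (2.3) gives $\psi(w)\ge(1-s+ts)h-\omega$. Since $\|w\|^2\le2\omega+2t^2\|x\|^2$,

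$$\varphi(w)-\varphi(u')\ge tD-3\omega-2t^2\|x\|^2\ge L_1\|u'\|^2+L_2t^2\|x-u'\|^2.$$

Write $Z=\langle g,x-u\rangle$. By Lemma 2.2,

$$Z+s\langle g,u\rangle\ge\beta\|x-u'\|^2-\omega\ge\beta(1-t)\|x\|^2-\beta\omega/t-\omega.$$

By (2.4), $(1-t)\langle g,u\rangle\le tZ+h+D$. Consequently

$$\Big(1+\frac{st}{1-t}\Big)Z\ge\beta(1-t)\|x\|^2-\beta\omega/t-\omega-3D.$$

The factor on the left lies in $[1,1+t]$, and the assertion follows. $\square$

## 3 Increasing Sequences of Convex Bodies

We show that at most scales $\psi$ is almost minimized, on all translates of some subspace, along a single orthogonal slice. This is related to the $\mathcal{UV}$-decomposition of [12], but here the subspace depends on the scale.

We use John's theorem [9]: a convex body in $\mathbb R^m$ contains an ellipsoid whose dilation by $m$ about its center contains the body. For a body symmetric about $0$, the ellipsoid can be centered at $0$ and the factor is $\sqrt m$. The device of adding a ball in Step 1 below goes back to Dudley [8].

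For an orthogonal projection $P$ we write $Q=I-P$. Set

$$p_n:=\sum_{m=1}^n\frac{m+2}2=\frac{n(n+5)}4.$$

**Lemma 3.1.** *There is a constant $c_n$ with the following property. Let $E_1\subset\dots\subset E_N$ be convex bodies in $\mathbb R^n\times[0,1]$, with projections $A_i$ on $\mathbb R^n$, such that $(0,0)\in E_1$ and $A_i\times\{1\}\subset E_i$. If $0<\eta\le\frac12$ and $N\ge c_n\eta^{-p_n}\log^n(1/\eta)$, then for some $j\le N-2$ and some orthogonal projection $P$,*

$$(Pw+Qe,h)\in E_j+4\eta(E_j-E_j)\quad\forall(w,h)\in E_{j+2},\ \forall e\in A_1-A_1.\tag{3.1}$$

*Proof.* Constants in this proof depend only on $n$. Let $D_i=A_i-A_i$. Call a subspace $V$, with orthogonal projection $P$, *$T$-stable* on an interval of indices $[a,b]$ if $PD_b\subset TD_a$. This property passes to subintervals and implies

$$QD_i\subset(1+T)D_i\quad(a\le i\le b).\tag{3.2}$$

Start with $V=\{0\}$, $T=1$ and the interval $[1,N]$. Suppose that we have reached an $m$-dimensional subspace $V$ that is $T$-stable on the current interval, with $\log T=O(\log(1/\eta))$.

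*Step 1.* Put $\bar E_i=\{(Pw,h):(w,h)\in E_i\}$. We pass to a subinterval $[a,b]$ on which

$$\bar E_b\subset\bar E_a+\eta(\bar E_a-\bar E_a).\tag{3.3}$$

For $m=0$ all the $\bar E_i$ coincide and no shortening is needed.

Let $m\ge1$. The body $\bar E_i$ lies between a cone and a cylinder of height one over $PA_i$. By John's theorem its volume is therefore comparable to that of $PD_i$, so it grows by a factor $O(T^m)$ on the current interval. Split the interval into $O(\log(1/\eta))$ equal parts, and keep one on which this volume at most doubles.

Choose affine coordinates in $V\times\mathbb R$ in which the first body of this part lies between the unit ball $B$ and $(m+1)B$. All bodies of the part contain $B$ and have bounded volume, so they lie in a ball of bounded radius. Thus $\operatorname{vol}(\bar E_i+B)$ is bounded and nondecreasing.

If some $q\in\bar E_b$ is at distance more than $\eta$ from $\bar E_a$, then a cap of height $\eta$ of $q+B$ lies outside $\bar E_a+B$. This cap has volume of order $\eta^{(m+2)/2}$. After splitting into $O(\eta^{-(m+2)/2})$ equal parts, we therefore find one with $\bar E_b\subset\bar E_a+\eta B$. This implies (3.3).

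*Step 2.* Split $[a,b]$ into equal parts by $a=i_0<\dots<i_{n+1}=b$, and put $j=i_n$. We show that either

$$QD_a\subset\eta D_j,\tag{3.4}$$

or $V$ can be enlarged. If $m=n$, then (3.4) is trivial. Otherwise choose centered ellipsoids in $V^\perp$ with

$$\mathcal E_l\subset QD_{i_l}\subset\sqrt n\,\mathcal E_l.$$

Denote their semiaxes by $s_{l,1}\le\dots\le s_{l,n-m}$ and the corresponding orthonormal directions by $e_{l,r}$. Put $T'=c(1+T)/\eta$, with $c$ sufficiently large.

Suppose first that $s_{l+1,r}\ge T's_{l,r}$ for all $r$ and all $0\le l<n$. In the bases $(s_{l,r}e_{l,r})_r$ and $(s_{l+1,r}e_{l+1,r})_r$, the identity map has entries

$$\langle e_{l+1,r'},e_{l,r}\rangle\,s_{l,r}/s_{l+1,r'}.$$

This matrix has norm at most $\sqrt n$, since $\mathcal E_l\subset\sqrt n\,\mathcal E_{l+1}$. Its entries with $r'\ge r$ are at most $1/T'$ in absolute value. A product of $n$ strictly upper triangular matrices of this size vanishes, so the product of our $n$ matrices has norm $O(1/T')$. Hence $QD_a\subset O(1/T')QD_j$, and (3.2) gives (3.4).

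Suppose next that $s_{l+1,r}<T's_{l,r}$ for some $l,r$. By counting dimensions, there is a unit vector

$$v\in\operatorname{span}\{e_{l,r},\dots,e_{l,n-m}\}\cap\operatorname{span}\{e_{l+1,1},\dots,e_{l+1,r}\}.$$

Then $s_{l,r}v\in\mathcal E_l\subset(1+T)D_{i_l}$, and $|\langle v,w\rangle|\le\sqrt n\,s_{l+1,r}$ for $w\in D_{i_{l+1}}$. So $V+\mathbb Rv$ is $(T+\sqrt n\,T'(1+T))$-stable on $[i_l,i_{l+1}]$. We return to Step 1 with this subspace and this interval.

*Step 3.* The process stops at the latest when $m=n$. In total the interval is shortened by a factor $O(\eta^{-p_n}\log^n(1/\eta))$. For large $c_n$, all subdivisions can be made, with lengths rounded down, and $b\ge j+2$. At the end both (3.3) and (3.4) hold.

Let $(w,h)\in E_b$ and $e\in D_1$. By (3.3) there is $(w',h)\in E_a+\eta(E_a-E_a)$ with $Pw'=Pw$. Since $w'\in2D_a$, (3.4) gives $Q(e-w')\in3\eta D_j$. Finally,

$$(Pw+Qe,h)=(w',h)+(Q(e-w'),0)$$

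and $D_j\times\{0\}\subset E_j-E_j$. This proves (3.1). $\square$

For $0<d\le1$ define

$$\psi_d(w):=\psi(dw)/d,\qquad E(d):=\{(w,h):\psi_d(w)\le h\le1\}.$$

By convexity $\psi_d$ is nondecreasing in $d$, so the convex bodies $E(d)$ grow as $d$ decreases. Also $\psi_d(w)\ge d\|w\|^2$. Fix $r_0>0$ such that $\{\psi\le1\}-\{\psi\le1\}$ contains the ball of radius $r_0$ about $0$.

**Definition 3.2.** A number $d>0$ is *$\eta$-regular* if $d\le\eta\le\frac12$ and, for $E=E(d/\eta)$ and some orthogonal projection $P$,

$$(Pw+Qe,h)\in E+4\eta(E-E)\quad\text{whenever }(w,h)\in E(\eta d),\ \|e\|\le r_0.\tag{3.5}$$

Let $\eta(d)$ be the infimum of such $\eta$, with $\eta(d)=1$ if there is none.

**Proposition 3.3.** *For all $\Lambda\ge1$ and $p>p_n$, one has $\sum_{j\ge1}\eta(\Lambda2^{-j})^p<\infty$.*

*Proof.* Fix $\eta\le\frac12$. List in decreasing order the numbers $\Lambda2^{-j}\le\eta$ that are not $\eta$-regular, and keep every $\lceil\log_2(1/\eta)\rceil$-th one. The ratio of consecutive retained numbers is at most $\eta$.

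If (3.1) held for three consecutive retained bodies $E(d)$, the middle number would be $\eta$-regular. Lemma 3.1 therefore shows that only $O(\eta^{-p_n}\log^{n+1}(1/\eta))$ indices $j$ satisfy $\eta(\Lambda2^{-j})>\eta$. Summing over dyadic values of $\eta$ gives the assertion. $\square$

Regular scales supply the points required by Lemma 2.3.

**Proposition 3.4.** *Let $d$ be $\eta$-regular with projection $P$, and let $0<t\le\frac12$. Put*

$$\theta_0=8(n+1)\eta,\qquad\theta_1=\theta_0/t,\qquad\theta=1-(1-\theta_0)(1-\theta_1),$$

*and suppose that $\theta_1\le\frac12$. There is a vector $y$ with $\|y\|^2\le\eta d$ and the following property. If $\psi(x)\le d$ and $\|e\|\le r_0d/2$, then $\|Px\|\le8\sqrt{\eta d}$, and*

$$u:=(1-\theta)Px+\theta Py+\theta_0Qy+Qe$$

*satisfies (2.3) with $\omega=2\theta_1d$.*

*Proof.* Let $E=E(d/\eta)$. By John's theorem there is $(\bar w,\bar h)\in E$ with $(\bar w,\bar h)+\frac1{2(n+1)}(E-E)\subset E$. Hence

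$$(1-\theta_0)\big(E+4\eta(E-E)\big)+\theta_0(\bar w,\bar h)\subset E.\tag{3.6}$$

Put $y=d\bar w$. Then $\|y\|^2\le\eta d$, because $\psi_{d/\eta}(\bar w)\le1$. With $\xi(\tau)=P((1-\tau)x/d+\tau\bar w)$ we have $Pu=d\,\xi(\theta)$ and

$$u/d=(1-\theta_0)\Big(\xi(\theta_1)+\frac{Qe}{(1-\theta_0)d}\Big)+\theta_0\bar w.$$

Suppose that $(w,h')\in E(\eta d)$ and $Pw=\xi(\tau)$ for some $\tau\in[0,\theta_1]$. Move this point towards $(\bar w,\bar h)$ by the fraction $(\theta_1-\tau)/(1-\tau)\le\theta_1$. We obtain a point of $E(\eta d)$ with projection $\xi(\theta_1)$ and height at most $h'+\theta_1$. Now (3.5) and (3.6) give

$$\psi_{d/\eta}(u/d)\le\min\{1,h'+2\theta_1\}.\tag{3.7}$$

First take $(w,h')=(x/d,1)$. This yields $\|u\|^2\le\eta d\le\omega$, and hence $\|Px\|\le4(\|u\|+\|y\|)\le8\sqrt{\eta d}$. As $\eta\le t$, it also yields

$$h:=t\psi(u/t)\le d\,\psi_{d/\eta}(u/d)\le d.$$

Next, for $0\le\alpha\le1-t$, take $\lambda=\alpha+t$, $w=(\alpha u+tx)/(\lambda d)$ and $h'=\psi_{\lambda d}(w)$. Then $Pw=\xi(\tau)$, where

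$$\tau=\theta\alpha/\lambda\le(1-t)(1+t)\theta_1\le\theta_1.$$

If $h'\le1$, then $(w,h')\in E(\lambda d)\subset E(\eta d)$, and (3.7) gives $h/d\le h'+2\theta_1$. For $h'>1$ this inequality is obvious. Multiplying it by $\lambda d$ proves the last part of (2.3). $\square$

## 4 The Algorithm and Its Convergence Rate

The following is Algorithm 4.8 of [7], without its stopping tests and with the tolerance $\rho_k$ replaced by $\rho_k^2$. Exact subgradients are admissible. Example 4.8 shows that the tolerance has to be reduced.

**Algorithm 4.1.** *Initialization:* Take $x^1\in C$ and a nonincreasing positive sequence $\{\rho_k\}$ such that

$$\rho_k\to0,\qquad\limsup_{k\to\infty}\Big(\frac1{\rho_{k+1}}-\frac1{\rho_k}\Big)<2\beta.\tag{4.1}$$

*Step 1:* Choose $g^k\in T_{\rho_k^2}(x^k)$.

*Step 2:* Set $x^{k+1}=P_C(x^k-\rho_kg^k)$, increase $k$ by one and return to Step 1.

The power stepsizes $\rho_k=\rho k^{-\alpha}$ satisfy (4.1) if $0<\alpha<1$ and $\rho>0$, or if $\alpha=1$ and $\rho>1/(2\beta)$.

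### 4.1 The Rate under the Lipschitz-Type Condition

Let $I_j=\{k:2^{-j-1}<\rho_k\le2^{-j}\}$. A maximum over the empty set is zero.

**Theorem 4.2.** *Suppose that $f$ is $\beta$-strongly pseudomonotone and satisfies (2.1) and (A1)–(A3). Let $\{x^k\}$ be generated by Algorithm 4.1 with $\{g^k\}$ bounded.*

*(i) For every $p>n(n+5)/4$,*

$$\sum_{j\ge1}\Big(\max_{k\in I_j}\frac{\|x^k-x^*\|^2}{\rho_k}\Big)^p<\infty.\tag{4.2}$$

*In particular, $\|x^k-x^*\|=o(\sqrt{\rho_k})$.*

*(ii) For power stepsizes and $0<\gamma<2/(n(n+5))$,*

$$\|x^k-x^*\|\le\sqrt{\rho_k}\,(\log k)^{-\gamma}$$

*for all $k\ge2$ outside a set $S$ with $\sum_{k\in S}1/(k\log k)<\infty$. In particular $S$ has logarithmic density zero, that is, $\sum_{k\in S,\,k\le K}1/k=o(\log K)$.*

*(iii) If $C$ and $f(x^*,\cdot)$ are semialgebraic, then $\|x^k-x^*\|=O(\rho_k^{1/2+\varepsilon})$ for some $\varepsilon>0$.*

We first fix some notation. Let $\|g^k\|\le M$. Choose $0<\ell<2\beta'<2\beta$ such that $\rho_k/\rho_{k+1}\le1+\ell\rho_k$ for large $k$. By (2.2), for large $k$,

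$$\frac{\|x^{k+1}\|^2}{\rho_{k+1}}\le(1+\ell\rho_k)\Big((1-2\beta\rho_k)\frac{\|x^k\|^2}{\rho_k}+O(\rho_k)\Big).$$

Since $\ell<2\beta$, this gives $\|x^k\|^2\le K_0\rho_k$ for some $K_0$, which is (1.1).

Below, $j$ is large, $\delta=2^{-j}$, and $k_j$ is the first index with $\rho_k\le\delta$. Constants do not depend on $j$ or $k$. Put

$$\Pi_{m,k}:=\exp\Big(-\beta'\sum_{i=m}^{k-1}\rho_i\Big).$$

For nonnegative numbers $R_i$ and $m\ge k_j$, induction gives

$$R_{i+1}^2\le(1-2\beta'\rho_i)R_i^2+\rho_i\omega\ \ (m\le i<k)\quad\Longrightarrow\quad R_k\le\Pi_{m,k}R_m+\sqrt{\omega/(2\beta')}.\tag{4.3}$$

Part (b) of the next lemma is an analogue of the fixed-dimensional last-iterate bound of [2].

**Lemma 4.3.** *There are constants $G,c_1,\Lambda$ such that, for large $j$ and $k\ge m\ge k_j$:*

*(a) if $a\in C$, $\|a\|^2\le K_0\delta$ and $\varphi(x^i)\ge\varphi(a)+G\delta$ for $m\le i<k$, then*

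$$\|x^k-a\|\le\Pi_{m,k}\|x^m-a\|+c_1\delta;$$

*(b) if $\varphi(x^m)<G\delta$, then $\psi(x^k)\le\Lambda\delta$.*

*Proof.* (a) Fix a closed ball in $C\cap U$, with center $a_0$ and radius $r$. Put

$$\hat a=a+(M\delta/r)(a_0-a),\qquad u=\hat a+\rho_ig^i/2.$$

Both points lie in $C\cap U$, within $O(\delta)$ of $a$. Thus $\varphi(u)\le\varphi(a)+O(\delta)$ and $L_1\|u\|^2+L_2\|x^i-u\|^2=O(\delta)$. If $G\ge L_0M$ is large enough, Lemma 2.2 applies with $t=1$, and

$$\|x^{i+1}-\hat a\|^2\le\|x^i-\hat a\|^2-2\rho_i\langle g^i,x^i-u\rangle\le(1-2\beta'\rho_i)\|x^i-\hat a\|^2+O(\rho_i\delta^2).$$

Now use (4.3).

(b) Take $H>\max\{8G,2c_1L_0\}$ and suppose that $\varphi(x^k)>(3^n+2)H\delta$. For $1\le i\le3^n+1$, let $y_i$ be the last of $x^m,\dots,x^k$ with $\varphi\le iH\delta$, and put $d_i=y_i-x^k$. By (A3), $\|d_i\|>2c_1\delta$.

One iteration changes $\varphi$ by at most $G\delta$, so $\varphi\ge(iH-G)\delta$ at all iterates from $y_i$ to $x^k$. For $l<i$, the point $a=\frac34y_i+\frac14y_l$ has $\varphi(a)\le(i-\frac14)H\delta$. Part (a) therefore gives

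$$\|3d_i+d_l\|-\|d_i-d_l\|\le4c_1\delta.$$

If the angle between $d_i$ and $d_l$ were at most $\pi/3$, the left side would be at least

$$\frac{8\|d_i\|^2+4\|d_i\|\|d_l\|}{4\|d_i\|+2\|d_l\|}=2\|d_i\|>4c_1\delta.$$

So the $3^n+1$ unit vectors $d_i/\|d_i\|$ are at mutual distances greater than one. Comparing volumes of balls of radii $\frac12$ and $\frac32$ shows that this is impossible. Any $\Lambda\ge(3^n+2)H+K_0$ will do. $\square$

*Proof of Theorem 4.2.* (i) Enlarge $\Lambda$ so that $\Lambda\ge\max\{1,4M/r_0\}$. Fix $t\in(0,\frac12]$ with $\beta-c_0t>\beta'$. Put $d=\Lambda\delta$ and $\eta_j=\eta(d)$. By Proposition 3.3, $\eta_j\to0$. We claim that, for large $j$,

$$\|x^k\|\le\Pi_{k_j,k}\|x^{k_j}\|+O(\sqrt{\eta_j\delta})\quad\forall k\ge k_j.\tag{4.4}$$

Let $d$ be $\eta$-regular, with $\eta$ small enough for Proposition 3.4. Then $\delta\le\eta$. It suffices to prove (4.4) with $\eta$ in place of $\eta_j$ and a constant independent of $\eta$.

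Let $m\in[k_j,\infty]$ be the first index with $\varphi(x^m)<G\delta$. For $k\le m$ the claim is Lemma 4.3(a) with $a=0$. For $k\ge m$ we have $\psi(x^k)\le d$ by Lemma 4.3(b). For these $k$ define

$$z^k=x^{k-1}-\rho_{k-1}g^{k-1},\qquad v^k=g^k+(z^k-x^k)/\rho_k.$$

The vector $z^k-x^k$ belongs to $N_C(x^k)$ and has norm at most $M\rho_{k-1}\le2M\rho_k$. Hence

$$z^{k+1}=z^k-\rho_kv^k,\qquad v^k\in T_{\delta^2}(x^k),\qquad\|v^k\|\le3M.$$

With $P,y,\theta_0,\theta$ from Proposition 3.4, set

$$R_k^2:=\|Q(z^k-\theta_0y)\|^2+\theta\|P(z^k-y)\|^2.$$

Then

$$\big|R_k-\|x^k\|\big|\le\|z^k-x^k\|+\|Px^k\|+\|y\|=O(\sqrt{\eta\delta}).\tag{4.5}$$

Let $e=x^k-\frac12(z^k+z^{k+1})$, so that $\|e\|\le2M\delta\le r_0d/2$. Let $u$ be the point that Proposition 3.4 assigns to $x^k$ and $e$. Expanding the squares gives

$$R_{k+1}^2-R_k^2=-2\rho_k\langle v^k,x^k-u-\theta Pe\rangle.$$

Here $\theta\langle v^k,Pe\rangle=O(\eta\delta)$. Lemma 2.3 applies with $\omega=2\theta_1d$, for which $\delta^2\le\omega=O(\eta\delta)$. Together with (4.5), it yields

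$$R_{k+1}^2\le R_k^2-2(\beta-c_0t)\rho_k\|x^k\|^2+O(\rho_k\eta\delta)\le(1-2\beta'\rho_k)R_k^2+O(\rho_k\eta\delta).$$

By (4.3) and (4.5), $\|x^k\|\le\Pi_{m,k}\|x^m\|+O(\sqrt{\eta\delta})$. Inserting the estimate for $\|x^m\|$ proves (4.4).

Since $\rho_k/\rho_{k+1}\le e^{\ell\rho_k}$ and $2^j\rho_{k_j}\to1$,

$$\limsup_j\sqrt2\,\Pi_{k_j,k_{j+1}}\le2^{1/2-\beta'/\ell}<1.$$

Thus, for some $\lambda<1$ and all large $j$, the numbers $r_j=2^{j/2}\|x^{k_j}\|$ satisfy

$$r_{j+1}\le\lambda r_j+O(\sqrt{\eta_j}),\qquad\max_{k\in I_j}\frac{\|x^k\|}{\sqrt{\rho_k}}=O(r_j+\sqrt{\eta_j}).\tag{4.6}$$

By Proposition 3.3, $\{\sqrt{\eta_j}\}$ is $2p$-summable. Convolution with a decaying geometric sequence preserves this property, and (4.2) follows.

(ii) Take $p=1/(2\gamma)$. For power stepsizes the sums $\sum_{k\in I_j}1/k$ are bounded, so (4.2) gives $\sum_kk^{-1}(\|x^k\|^2/\rho_k)^p<\infty$. Each exceptional index contributes at least $1/(k\log k)$. The density statement follows from Kronecker's lemma.

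(iii) By the Tarski–Seidenberg theorem, the function $d\mapsto\eta(d)$ is semialgebraic. A semialgebraic function that tends to zero along a sequence $d\downarrow0$ is $O(d^\kappa)$ for some $\kappa>0$ [5]. So $\eta_j$ decays geometrically, and (4.6) gives the assertion. $\square$

### 4.2 A Lower Bound of the Same Order

For a convex Lipschitz function $\varphi$ with $\varphi\ge\varphi(0)=0$, let $C$ be the whole space and

$$f(x,y)=\varphi(y)-\varphi(x)+\langle x,y-x\rangle.\tag{4.7}$$

Then $f(x,y)+f(y,x)=-\|x-y\|^2$. All our assumptions hold, with $\beta=1$, $L_1=L_2=\frac12$ and $x^*=0$. With exact directions, Algorithm 4.1 is the subgradient method for $\varphi+\frac12\|\cdot\|^2$.

**Theorem 4.4.** *Let $n\ge4$ and $\rho_k=1/k$. There are a bifunction (4.7) on $\mathbb R^n$, a run of Algorithm 4.1 with bounded directions $g^k\in T_0(x^k)$, and a constant $c>0$ such that*

$$\|x^k-x^*\|\ge c\,k^{-1/2}(\log k)^{-1/\lfloor(n-2)^2/4\rfloor}\quad\text{for all large }k.$$

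*In particular, (4.2) fails for $p=\frac12\lfloor(n-2)^2/4\rfloor$.*

*Proof.* Put $s=\lfloor(n-2)/2\rfloor$ and $m=n-1-s$, so that $s(m-1)=\lfloor(n-2)^2/4\rfloor$. Write points as $(a,\zeta,b)\in\mathbb R^m\times\mathbb R\times\mathbb R^s$, and let $e_1,\dots,e_s$ be the standard basis of $\mathbb R^s$. The construction is a counter with $s$ digits, all stored on one sphere of $\mathbb R^m$.

*The function.* Fix a unit vector $v_0\in\mathbb R^m$ and a large even integer $R$. For $\nu=1,2,\dots$, choose unit vectors $v_{i,r}$, with $1\le i\le s$ and $1\le r\le N_\nu$, in the hemisphere $\langle\cdot,v_0\rangle\le0$, whose mutual inner products are at most $1-3R^{-\nu}$. Packing the hemisphere allows $N_\nu\ge cR^{\nu(m-1)/2}$.

*Epoch* $\nu$ consists of $N_\nu^s$ *rounds*, labelled by the strings $(r_1,\dots,r_s)$ in lexicographic order. An *$i$-stage* is a maximal run of rounds of one epoch with the same $(r_1,\dots,r_i)$. Number the rounds $j=1,2,\dots$ through all epochs. Number the $i$-stages likewise, and let $\sigma_i(j)$ be the number of the one containing round $j$. Thus $\sigma_s(j)=j$.

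For round $j$, with epoch $\nu$ and label $(r_1,\dots,r_s)$, put

$$\eta_j=R^{-\nu},\qquad\kappa_{ij}=\sqrt{\eta_j}\,R^{-\sigma_i(j)},\qquad\mu_j=2\eta_jR^{-2j-1},$$

$$q_{1j}=((1+\eta_j)v_{1,r_1},\,2,\,-\kappa_{1j}e_1),\qquad q_{ij}=(v_{i,r_i},\,2,\,\kappa_{i-1,j}e_{i-1}-\kappa_{ij}e_i)\quad(i\ge2).$$

Define

$$\varphi(x)=\max\Big\{2\|a\|-2\zeta,\ \|a\|+2\zeta,\ \sup_{i,j}\big(\langle q_{ij},x\rangle-\mu_j\big)\Big\}.$$

This function is convex and Lipschitz, with $\varphi(0)=0$ and $\varphi\ge2|\zeta|$.

*The run.* Take $x^1=0$ and $g^k=x^k+q^k$, where $q^k\in\partial\varphi(x^k)$. Then $X^k=(k-1)x^k$ satisfies $X^{k+1}=X^k-q^k$, and the directions are bounded. From now on $(a,\zeta,b)$ denotes $X^k$. The choice $q^1=(0,1,0)$ gives $X^2=(0,-1,0)$.

A *move* with slope $q=(v,2,w)$ consists of two iterations, using first $(-v,-2,0)$ and then $q$:

$$(0,-1,b)\longmapsto(v,1,b)\longmapsto(0,-1,b-w).$$

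The *idle move* has slope $(v_0,2,0)$. The series of moves $q_{1j},\dots,q_{ij}$ has the net effect of adding $\kappa_{ij}$ to $b_i$.

Round $j$ starts at $k=R^{2j}+2$. Put $\pi_i=\kappa_{ij}b_i/\eta_j$, $\pi_0=1$ and $\tau_i=1-i/(s+1)$. For $i=1,\dots,s$ in turn, repeat the series $q_{1j},\dots,q_{ij}$ as long as $\pi_i<\tau_i$. All remaining time, including the time before round 1, is spent on idle moves.

Adding $\kappa_{ij}$ to $b_i$ raises $\pi_i$ by $R^{-2\sigma_i(j)}\in[R^{-2j},R^{-2}]$. The non-idle moves of round $j$ therefore take at most $s(s+1)R^{2j}$ iterations, and during them $k-1\le(s+1)^2R^{2j}$.

Passing to a new round does not increase $\pi_i$. Hence $0\le\pi_i\le\tau_i+2R^{-2}\le1$ at all times, for $i\ge1$. Moreover $\pi_{l-1}\ge\tau_{l-1}$ whenever $q_{lj}$ is used.

*Admissibility.* We check that these choices are subgradients by comparing the terms in $(k-1)\varphi(x^k)$ during round $j$. Let $v'$ be the unit vector occurring in $q_{i'j'}$. The corresponding term is at most $\langle v',a\rangle+2\zeta+B$, where

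$$B=-(k-1)\mu_{j'}+\begin{cases}2\eta_{j'},&i'=1,\\ \kappa_{i'-1,j'}b_{i'-1},&i'\ge2.\end{cases}$$

We have $\kappa_{ij'}b_i\le\sqrt{\eta_j\eta_{j'}}\,R^{\sigma_i(j)-\sigma_i(j')}$ and $(k-1)\mu_{j'}\ge2\eta_{j'}R^{2(j-j')-1}$. It follows that:

- $B\le0$ if $j'<j$;
- $B\le2\eta_j$ if $j'\ge j$;
- $B\le2\eta_j/R$ if $j'$ lies in a later epoch, or if $i'\ge2$ and $j'$ lies in a later $(i'-1)$-stage.

Before round 1 we have $b=0$ and $B\le2\eta_1$.

At $(0,-1,b)$ the maximum is thus attained by $2\|a\|-2\zeta$. Its subgradients include $(-v,-2,0)$ for $\|v\|\le2$, so the first iteration of every move is admissible. At $(v_0,1,b)$ all the affine terms are at most $2+2\eta_j\le3$, so the idle move is admissible.

Consider the second iteration of the move $q_{lj}$, and measure each term by its excess over $\|a\|+2$. The term $2\|a\|-2\zeta$ has negative excess. For large $R$, the excess of the term $(l,j)$ is at least

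$$\eta_j(\pi_{l-1}-\pi_l)-(k-1)\mu_j\ge\eta_j\Big(\frac1{s+1}-\frac2{R^2}-\frac{2(s+1)^2}R\Big)>\frac{2\eta_j}R.$$

Terms from earlier rounds or later epochs have excess at most $2\eta_j/R$. Terms of the current epoch with $v'\ne v_{l,r_l}$ have excess at most $-3\eta_j+2\eta_j$.

The remaining terms have $i'=l$ and the same digit $r_l$. Those in a later $(l-1)$-stage have excess at most $2\eta_j/R$. The finitely many others belong to the current $l$-stage, so they all have slope $q_{lj}$. Hence $q_{lj}\in\partial\varphi(x^k)$.

*The error.* The coordinate $b_s$ never decreases, and after round $j$ it is at least $\sqrt{\eta_j}R^j/(s+1)$. Throughout round $j+1$ we therefore have $\|x^k\|\ge c\sqrt{\eta_j/k}$. If round $j$ lies in epoch $\nu\ge2$, then

$$\log k\ge j\ge N_{\nu-1}^s\ge c\,\eta_j^{-s(m-1)/2}.$$

Combining the two estimates proves the theorem. $\square$

**Remark 4.5.** The exceptional set in Theorem 4.2(ii) cannot be removed. Let $\{J_\nu\}$ be any nondecreasing sequence of nonnegative integers. In epoch $\nu$, add $J_\nu$ to $j$ and $\sigma_i(j)$ wherever they occur in an exponent. The admissibility proof is unchanged, and $\sqrt k\|x^k\|\ge R^{-\nu/2}/(s+1)^2$ for some $k\ge R^{2J_\nu}$. So for any prescribed positive sequence $\alpha_k\to0$ one can arrange that $\limsup_k\sqrt k\|x^k\|/\alpha_k=\infty$.

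### 4.3 Examples without a Gain

**Example 4.6 (no Lipschitz-type condition).** For $x=(a,b)\in C=\mathbb R^2$ put

$$H_s(x)=|a|+\|x\|^2-2sb-3s^2,$$

and let $s(x)\ge0$ be the largest root in $s$. For $x'=(a',b')$ define

$$f(x,x')=H_{s(x)}(x')-\|x'-x\|^2=|a'|-|a|+2\langle x-(0,s(x)),x'-x\rangle.$$

If $f(x,x')\ge0$, then $H_{s(x)}(x')\ge0$, so $s(x)\le s(x')$ and $H_{s(x')}(x)\le0$. Thus $f$ is $1$-strongly pseudomonotone. It is continuous and semialgebraic, and it satisfies (A1)–(A3) with $x^*=0$.

Take $x^1=0$, $\rho_k=1/(k+3)$ and the exact directions

$$g^k=(\operatorname{sgn}a_k+2a_k,\ 2b_k-2s(x^k)),\qquad\operatorname{sgn}0:=1.$$

Since $\|g^k\|=O(1+\|x^k\|)$, inequality (2.2) shows that the iterates and directions are bounded. We have $b_k\ge0$ and $|a_k|\le3(s(x^k)+b_k)^2$. Consequently

$$b_{k+1}\ge(1-4\rho_k)b_k+\rho_k\sqrt{|a_k|},\qquad|a_k|+|a_{k+1}|\ge\rho_k.$$

Iterating from $\lceil k/2\rceil$ to $k$ gives $b_k\ge c\sqrt{\rho_k}$ for large $k$.

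**Example 4.7 (infinite dimension).** This is the classical example behind the lower bound in [14]. Use (4.7) in $\ell^2$, with $\varphi(x)=\sup_ix_i$, $x^1=0$, $\rho_k=1/k$ and $g^k=x^k+e_k$. Then $x^{k+1}=-(e_1+\dots+e_k)/k$, whose norm is $k^{-1/2}$.

**Example 4.8 (tolerance $\rho_k$).** On $\mathbb R$, the bifunction $f(x,y)=y^2-x^2+x(y-x)$ satisfies all our assumptions, and $g^k=3x^k-2\sqrt{\rho_k}$ belongs to $T_{\rho_k}(x^k)$. For $x^1=0$ and $\rho_k=1/(k+3)$, the recursion $x^{k+1}=(1-3\rho_k)x^k+2\rho_k^{3/2}$ gives an error of exact order $\sqrt{\rho_k}$.

## 5 Conclusion

In finite dimension, under (A1)–(A3) and with bounded, sufficiently accurate directions, the Lipschitz-type condition does speed up the projection algorithm that was designed to avoid it. The error is $o(\sqrt{\rho_k})$, and for power stepsizes it gains a power of $\log k$ outside a set of logarithmic density zero. For $n\ge4$, the supremum of the exponents valid throughout this class lies between $2/(n(n+5))$ and $1/\lfloor(n-2)^2/4\rfloor$. These bounds differ asymptotically by a factor of two, and we have not determined the exact value.
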